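# When One Query Breaks a Distortion-free Watermark: A Sharp Spoofing Threshold for Bounded Context Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Key rotation is a common proposal for protecting a distortion-free LLM watermark against theft. We determine how much protection it can give when the decoder sees only a bounded window of preceding text. We assume that the detector accepts the output of any model with entropy rate at least $\eta$, and that the attacker can prescribe the next-token distributions of its queries.

We give an attack that makes **one query** and recovers no key. For prompts that arrive later, it writes text that has exactly the distribution of the attacker's own model and that coincides with a genuine watermarked output of another model. The attack succeeds whenever an explicit packing rate exceeds $\eta$, for every such decoder and every key schedule, including one-time keys.

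For tasks made of many i.i.d. pieces over a fixed vocabulary, we determine the exact threshold $R_*$ through linear programs. If $\eta<R_*$, one query spoofs every such watermark. If $\eta>R_*$, we construct one that withstands $2^{\Omega(m^{1/3})}$ generation queries and $\Omega(m)$ detector decisions on texts of length $m$, against attackers whose output follows the task's distribution. For Shannon entropy, $R_*>0$ on every such task that is not deterministic. Hence no distortion-free watermark with a bounded window both detects every positive entropy rate and resists a single query.

## 1 Introduction

A watermark lets the provider of a large language model (LLM) recognise the text that it generated. Distortion-free watermarks [2] do so without changing the law of a response: a secret key supplies the randomness used for sampling, and a detector looks for the resulting correlation. Attribution is useful only if outsiders cannot *spoof* the watermark, that is, attach it to text of their own.

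Reynolds et al. [1] showed how to spoof the inverse transform sampling (ITS) watermark. They prompt the model to choose evenly between two tokens, treat the answer as a comparison, and sort the vocabulary with $O(|\mathcal V|\log|\mathcal V|)$ queries. The comparisons are consistent because every query meets the same key. The authors suggest key rotation and extra generation randomness as defences, and ask what can be done with few queries.

Those defences do stop key recovery from repeated comparisons, since a key that is used once answers only once. We show that spoofing does not need repetition. A single response to a list of choices records what one key does at every position. The attacker can reuse those answers wherever its own model would have faced the same choice. The result is a text that the provider *would have written* under that key for some model, so a detector that works for all models must accept it.

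The natural question is then how much entropy can be simulated in this way, and whether more queries could do better. For long tasks made of i.i.d. pieces, we answer both questions exactly.

**Overview of Paper.** Throughout, the decoder has a bounded context window, the detector is model-agnostic, and queries can prescribe next-token distributions (Section 3). Our contributions are as follows.

- **A universal one-query attack** (Theorem 4.1). It applies to arbitrary autoregressive target models, comes with a non-asymptotic guarantee, and assumes nothing about the key schedule or about robustness to edits.
- **A sharp threshold** (Theorem 4.2 and Corollary 4.3). On tasks made of i.i.d. pieces, one query defeats every distortion-free scheme that detects some entropy rate below $R_*$. Above $R_*$, an explicit scheme resists superpolynomially many generation queries, provided detector access is limited and forgeries follow the task's distribution.
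- **Consequences** (Section 5). For ITS with a covariance detector, a longer key raises only the sufficient length of a forgery, and only logarithmically. For form-filling tasks, $R_*$ equals the packing rate of the first attack, which shows exactly what a longer window buys.

## 2 Related Work

**LLM Watermark.** Kirchenbauer et al. [3] derive their randomness from a hash of a few preceding tokens. Kuditipudi et al. [2] use a key sequence that ignores the text, and shift it at random between responses. Christ and Gunn [4] replace that sequence with a fresh codeword of a pseudorandom code. The decoders of [2], [3] and the basic binary-token scheme of [4] all have bounded windows. Schemes that hash or sign a growing amount of text do not. These include [5] and the robust unforgeable watermark of Lin, Shahabi and Song [6], and our attack does not apply to them.

**LLM Watermark Stealing.** Stealing attacks usually learn a persistent secret from many outputs [1, 7, 8, 11] or use a detection API [9]. Aremu et al. [10] randomise the key and accept only texts that match exactly one key. Their guarantees concern attackers who mix evidence from several keys, whereas our forgeries use a single key. Gloaguen et al. [12] expose spoofed text through statistical artefacts. Our forgeries have no artefact that the genuine outputs of some model do not also have.

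The closest text attack is piggyback spoofing [9], which edits a watermarked response and relies on robustness. Our attack instead writes a new text with a prescribed law. We know of no earlier result that determines the spoofing threshold of a whole class of text watermarks under unrestricted key rotation.

Several ideas are borrowed. The two-token query comes from [1, 13]. Transplanting a mark from one object to another is the copy attack of image watermarking [14, 16], and Holliman and Memon [15] exploited blockwise independence for counterfeiting. Our residual sampling step is that of speculative decoding [17]. Letting the key choose among sampled candidates appears in [19]. The all-or-nothing form of Theorem 4.2 is analogous to the simulatability condition of Maurer and Wolf [18].

## 3 Preliminary

Let $\mathcal V$ be a finite vocabulary and $\Delta(\mathcal V)$ the set of distributions on it. A *model* $p$ maps each prefix to a next-token distribution. Texts have length $m$. An *even pair* is the uniform distribution on two distinct tokens.

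### 3.1 Watermark Generation and Interaction Protocol

Each response is generated with a *session key* $k$, which is independent of the request. It contains the long-term secret and all per-response data, such as shifts, counters, codewords and private coins. Its distribution is arbitrary.

A scheme has **window $\ell\ge0$** if its response $y=\mathrm{Gen}(k,p)$ is produced by

$$y_t=\Gamma_t\big(k,\;y_{t-\ell}\cdots y_{t-1},\;p(\cdot\mid y_{<t})\big)\in\operatorname{supp}p(\cdot\mid y_{<t})$$

for some functions $\Gamma_t$. The window is shorter at the start of the text. The scheme is **distortion-free** if $\mathrm{Gen}(k,p)$ has law $p$ for every $p$, over the randomness of $k$. The ITS and exponential minimum watermarks of [2] have window $0$ under any rotation of their keys.

### 3.2 Watermark Detection

The detector sees the long-term secret and a text, and accepts or rejects. Fix an *entropy measure*, meaning a continuous function $\Phi:\Delta(\mathcal V)\to[0,\Phi_{\max}]$ that vanishes on point masses. Two examples are Shannon entropy and

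$$\Phi_2(\mu)=\min\{1,\;2(1-\max_v\mu(v))\}.$$

Both give an even pair the value $1$, when entropy is measured in bits.

A scheme is **$(\eta,\delta)$-complete** if, for every model $p$, the text $y=\mathrm{Gen}(k,p)$ satisfies

$$\Pr\Big[y\text{ is rejected and }\sum_{t=1}^m\Phi\big(p(\cdot\mid y_{<t})\big)\ge\eta m\Big]\le\delta .$$

This is the usual form of a model-agnostic guarantee [2, 4]. By averaging, it also holds for a random $p$ that is independent of $k$.

### 3.3 Attacker Model

**Attacker's Objective.** A *task* consists of a prompt distribution $D$ and the attacker's own model $q(\cdot\mid x)$, which may produce only content that the provider would refuse. The attacker first makes its generation queries. It then receives $x\sim D$ and outputs a text $z$. It succeeds if $z$ is accepted.

The attacker is **faithful** if $z$ has law $q(\cdot\mid x)$ given $x$. As with distortion-freeness, this law is averaged over the key and the attacker's coins.

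**Attacker's Capabilities.** A generation query is a model $p$, and its answer is $\mathrm{Gen}(k,p)$ for a new session. This extends the idealised two-token interface of [1] to all positions of a response. Our attacks never call the detector.

## 4 Methodology: Spoofing with One Query

**Threat Models.** We consider three settings:

1. The scheme and the task are arbitrary, and the attacker has one query.
2. The task consists of i.i.d. pieces, and the attacker uses its one query optimally.
3. The task consists of i.i.d. pieces, the attacker has many queries, and the provider chooses the scheme optimally.

### 4.1 Arbitrary task, one query

Choose *probe positions* $T\subseteq\{\ell+1,\dots,m\}$ such that any two differ by more than $\ell$. When $\ell=0$, every position may be a probe. A *card* is a pair $(\kappa,r)\in\mathcal V^\ell\times\Delta(\mathcal V)$. It stands for the request "write $\kappa$, then sample from $r$".

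For a finitely supported distribution $w$ on cards, define the packing value

$$\nu_w(\kappa,\mu)=\max\Big\{\sum_r a_r\Phi(r)\;:\;0\le a_r\le w(\kappa,r),\quad \sum_r a_r\,r\le\mu\Big\},\tag{1}$$

where the last inequality is coordinatewise. Fix such a distribution $w_t$ for each $t\in T$. The *packing rate* of a text is

$$\nu(x,z)=\frac1m\sum_{t\in T}\nu_{w_t}\big(z_{t-\ell}\cdots z_{t-1},\;q(\cdot\mid x,z_{<t})\big).$$

> **Algorithm 1: One-query spoofing**
>
> *Query (once).* Draw independent cards $(\kappa_t,r_t)\sim w_t$ for $t\in T$. Submit the model that writes $\kappa_t$ just before each probe $t$, samples position $t$ from $r_t$, and writes a fixed token elsewhere. Let $y$ be the response.
>
> *Forge (for any prompt $x$).* For $t=1,\dots,m$, let $\mu=q(\cdot\mid x,z_{<t})$.
> 1. If $t\notin T$, draw $z_t\sim\mu$ and go to the next position.
> 2. Let $\kappa$ be the last $\ell$ tokens of $z_{<t}$. Let $a$ be the lexicographically first maximiser of (1) for $w_t,\kappa,\mu$.
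> 3. If $\kappa_t=\kappa$, then with probability $a_{r_t}/w_t(\kappa,r_t)$ **copy**: set $z_t=y_t$.
> 4. If no copy was made, draw $z_t$ from $\big(\mu-\sum_r a_rr\big)/\big(1-\sum_r a_r\big)$.

**Theorem 4.1.** *Run Algorithm 1 on any task, against any $(\eta,\delta)$-complete scheme with window $\ell$. Let $k$ be the session key of the query.*

1. *There is a random model $p^\omega$, independent of $k$, such that $z=\mathrm{Gen}(k,p^\omega)$.*
2. *If the scheme is distortion-free, the attack is faithful.*
3. *For every $\varepsilon>0$,*
$$\Pr[z\text{ is rejected}]\le\delta+\Pr[\nu(x,z)<\eta+\varepsilon]+e^{-2\varepsilon^2m/\Phi_{\max}^2}.$$

*Completeness is needed only for models that use point masses and the distributions on the cards.*

The proof is in Appendix A. By the first part, even the key holder cannot distinguish the forgery from a genuine output of $p^\omega$. The same response $y$ serves any number of prompts. Each forgery satisfies the theorem, although forgeries that share a response are correlated.

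As a simple case, let $\ell=0$ and $\Phi=\Phi_2$, and let every card be the even pair on tokens $v,v'$. The query then asks for $m$ choices between two harmless words, and

$$\nu(x,z)=\frac2m\sum_{t=1}^m\min\{q(v\mid x,z_{<t}),\;q(v'\mid x,z_{<t})\}.\tag{2}$$

### 4.2 Piecewise task, optimal query

A task is **piecewise** if its prompt is a sequence of i.i.d. symbols from a finite set, and its text is a concatenation of pieces of a fixed length $b_0$. Each piece is drawn independently given its own symbol. The law within a piece is arbitrary.

For any multiple $b>\ell$ of $b_0$, we group pieces into *blocks* of length $b$. We write $D$ and $q$ for the laws of one block, and $m=nb$. We need three finite objects.

- A **menu** $\mathcal M\subset\Delta(\mathcal V)$ is a finite set containing all point masses. It is *$\beta$-rich* if every $\mu\in\Delta(\mathcal V)$ is a mixture $\sum_{r\in\mathcal M}\chi_rr$ with $\sum_r\chi_r\Phi(r)\ge\Phi(\mu)-\beta$.
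- A **block model** $L$ maps prefixes of length less than $b$ into $\mathcal M$. Let $P_L$ be its law on $\mathcal V^b$, and let $\mathrm{Ent}(L)=\mathbb E_{y\sim P_L}\sum_{t\le b}\Phi(L(y_{<t}))$.
- A **table** $K$ assigns a token $K(t,\kappa,r)\in\operatorname{supp}r$ to every $t\le b$, $\kappa\in\mathcal V^{\min(\ell,t-1)}$ and $r\in\mathcal M$. The block $y=\mathrm{out}(K,L)$ is defined by $y_t=K(t,\kappa_t(y),L(y_{<t}))$, where $\kappa_t(y)$ is the last $\min(\ell,t-1)$ tokens of $y_{<t}$.

A table lists everything that a key could do on one block. Consider an attacker who queries a random block model $L\sim w$, sees the answer $y$ and the prompt $x$, and outputs $z\sim A(\cdot\mid L,y,x)$. We ask it to be faithful and to simulate, for every table, the output of a random block model drawn from some $\theta$:

$$\sum_L w(L)\sum_yP_L(y)\,A(z\mid L,y,x)=q(z\mid x)\qquad\text{for all }x,z,\tag{F}$$

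$$\sum_xD(x)\sum_Lw(L)\,A\big(z\mid L,\mathrm{out}(K,L),x\big)=\sum_L\theta(L)\,\mathbf 1[\mathrm{out}(K,L)=z]\qquad\text{for all }K,z.\tag{S}$$

Define

$$R(\mathcal M,b)=\max\Big\{\frac1b\sum_L\theta(L)\,\mathrm{Ent}(L)\;:\;(w,A,\theta)\text{ satisfies (F) and (S)}\Big\}.$$

This is a bounded linear program in $\theta$, $w$ and the products $wA$. It is feasible: take $A=q$ and let $\theta$ mix deterministic models.

**Theorem 4.2.** *Fix $\mathcal V$, $\ell$, $\Phi$, a piecewise task, a menu $\mathcal M$ and a block length $b$. Put $R=R(\mathcal M,b)$. Let $m$ be a sufficiently large multiple of $b$, and put $\lambda=\lfloor m^{1/3}\rfloor$. In each part, $c>0$ does not depend on $m$.*

**(a)** *Suppose $\eta<R-\ell\Phi_{\max}/b$. There is a single one-query attack which, against every distortion-free $(\eta,\delta)$-complete scheme with window $\ell$, is faithful and succeeds with probability at least $1-\delta-e^{-cm}$.*

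**(b)** *Suppose $\mathcal M$ is $\beta$-rich and $\eta>R+\beta$. There is a distortion-free scheme with window $\ell$ such that:*

- *it is $(\eta,e^{-cm^{1/3}})$-complete;*
- *it accepts each fixed text with probability at most $e^{-cm}$;*
- *every faithful attacker with $N$ arbitrary generation queries and at most $cm$ accept/reject detector queries succeeds with probability at most $N^22^{-\lambda}+e^{-cm}$.*

*If the attacker's output is only within expected KL divergence $o(m)$ of the task's law, the last bound becomes $N^22^{-\lambda}+o(1)$.*

Both $\beta$ and $\ell/b$ can be made arbitrarily small, so the two parts meet.

**Corollary 4.3 (Sharp threshold).** *For every $\ell$, $\Phi$ and piecewise task,*

$$R_*:=\sup_{\mathcal M,\,b}\Big(R(\mathcal M,b)-\frac{\ell\Phi_{\max}}b\Big)=\inf_{b,\ \beta,\ \mathcal M\ \beta\text{-rich}}\big(R(\mathcal M,b)+\beta\big).$$

*With a suitable block length, conclusion (a) holds for every $\eta<R_*$ and conclusion (b) holds for every $\eta>R_*$.*

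*For $\Phi=\Phi_2$, the menu $\mathcal M_2$ of point masses and even pairs suffices. If also $\ell=0$, then $R_*=R(\mathcal M_2,b_0)$.*

So when entropy is measured by $\Phi_2$, two-token choices are an optimal form of query. Part (a) and the corollary are proved in Appendix B.

### 4.3 Piecewise task, optimal watermark

The scheme for part (b) uses tables with independent entries, so an answer reveals nothing about any entry that was not read. Its detector checks the strength of the correlation with the key, and also its shape.

Let $\rho$ be the law of a table whose entries $K(t,\kappa,r)\sim r$ are independent. Let $J_L$ be the law of $(K,\mathrm{out}(K,L))$ for $K\sim\rho$, and let $\mathcal J$ be the convex hull of all the $J_L$. Define the score

$$g(K,z)=\sum_{t\le b}\ \sum_{\substack{r\in\mathcal M\\ |\operatorname{supp}r|>1}}\Phi(r)\,\frac{\mathbf 1[K(t,\kappa_t(z),r)=z_t]-r(z_t)}{1-\|r\|_2^2}.$$

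Put $\sigma=(\eta-R-\beta)/4$ and $\gamma=\sigma/\eta$. A small constant $\varepsilon>0$ is fixed in Lemma C.2.

> **Algorithm 2: A watermark that attains the threshold**
>
> *Secret.* Independent tables with law $\rho$: main tables $K_i^s$ and pilot tables $H_i^{j,e}$, for $i\le n$, $s\in\{0,1\}^\lambda$, $j\le\lambda$ and $e\in\{0,1\}$.
>
> *Generate.* Draw a uniform seed $s$. For block $i$, use $K_i^s$ with probability $1-\gamma$. Otherwise use $H_i^{j,s_j}$ for a uniform $j$. At step $t$ of the block, write the next-token distribution as $\sum_r\chi_rr$ using $\beta$-richness, and draw $r\sim\chi$. Output the table entry at $(t,\kappa,r)$, where $\kappa$ is the window within the block.
>
> *Detect.* Split the text into blocks $z_1,\dots,z_n$.
> 1. For each $j$, let $\hat s_j$ be the first $e$ that maximises $\sum_ig(H_i^{j,e},z_i)$.
> 2. Let $\hat J$ be the empirical distribution of the pairs $(K_i^{\hat s},z_i)$.
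> 3. Accept if $\langle g,\hat J\rangle\ge b(R+2\sigma)$ and $\hat J$ is within $\ell_1$ distance $\varepsilon$ of $\mathcal J$.

The pilots let a stateless detector find the seed without searching, and the seed need not be secret. Generation reads $O(m)$ table entries and detection reads $O(m^{4/3})$. For menus with rational probabilities, a pseudorandom function can supply the tables, at the usual price of computational guarantees. Appendix C proves part (b).

## 5 Evaluation

We evaluate the results analytically and report no experiments. We ask three questions. **(Q1)** Does a long, rotating key protect ITS? **(Q2)** Can a bounded-window watermark avoid the attack at all entropy rates? **(Q3)** What does a longer window buy? The proofs are in Appendix D.

**(Q1) Key length does not increase the number of queries.** Consider ITS with one uniformly random permutation and i.i.d. uniform keys $\xi_1,\dots,\xi_\Lambda$, where $\Lambda\ge m$. Each response uses a random cyclic shift of the keys. The detector described in [1] consults the provider's model, so we use the model-agnostic covariance statistic of [2] instead.

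Let $h(v)\in[-\frac12,\frac12]$ be the rank of $v$ in the permutation, rescaled linearly to fill this interval. The detector accepts when

$$\max_j\sum_{t=1}^m\big(\xi_{t+j}-\tfrac12\big)h(z_t)\ \ge\ \tau:=\sqrt{m\ln(\Lambda/\alpha)/8}.$$

**Proposition 5.1.** *This detector has false-positive rate at most $\alpha$. Let $\zeta,\eta>0$ and $m\ge128\ln(\Lambda/\alpha)/(\zeta\eta)^2$. For $\Phi=\Phi_2$ and cards that are even pairs, Algorithm 1 is faithful and is rejected with probability at most*

$$4\zeta+\alpha+\Pr[\nu(x,z)<\eta+\varepsilon]+e^{-2\varepsilon^2m}.$$

Thus, if the rate (2) stays above a constant, one query yields forgeries of length $O(\log\Lambda)$ at any fixed error level. The bound has no further dependence on $|\mathcal V|$.

**(Q2) Sensitivity to all entropy rates implies spoofability.**

**Proposition 5.2.** *Suppose $\Phi$ is positive on even pairs. Then $R_*>0$ for every $\ell$ and every piecewise task whose text is not determined by its prompt.*

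Consider a family of distortion-free schemes with a fixed window that is $(\eta,o(1))$-complete for every $\eta>0$. On every such task, one query spoofs this family with probability $1-o(1)$.

**(Q3) The window sets the threshold.** In a *form-filling task*, each piece consists of a prompt $x\in\mathcal V^{b-1}$, copied verbatim, followed by one token drawn from a distribution $\mu_x$. Assume $b>\ell$, and let $\kappa(x)$ be the last $\ell$ tokens of $x$.

**Proposition 5.3.** *For a form-filling task,*

$$R_*=\frac1b\,\sup_w\ \mathbb E_{x\sim D}\,\nu_w\big(\kappa(x),\mu_x\big),$$

*where $w$ ranges over finitely supported distributions on cards. For $\Phi_2$, even pairs suffice.*

Algorithm 1 is therefore optimal on these tasks. For example, suppose each prompt names a uniformly random set of $d\ge2$ tokens from a pool of $u$ tokens, and the free token is uniform on that set. Suppose also that the prompt ends with at least $\ell$ tokens that are uniform on an alphabet of size $M$, independent of each other and of the set. Then, for $\Phi_2$,

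$$R_*=\frac1b\cdot\frac{d(d-1)}{u(u-1)}\cdot M^{-\ell}.\tag{3}$$

Each additional token of window divides the threshold by exactly $M$.

## 6 Conclusion and Future Work

For decoders with a bounded window, resistance to spoofing depends on the entropy rate that the detector promises to recognise. On piecewise tasks, no key schedule withstands one query below $R_*$. Above $R_*$, fresh seeds and a suitable detector withstand superpolynomially many.

The results have limits. Real prompts prescribe next-token distributions only approximately. Theorem 4.2 is asymptotic in $m$, its constants depend on the vocabulary and block length, and we do not claim that Algorithm 2 is practical or robust to edits. Open problems include (i) the threshold under unlimited detector queries, (ii) the threshold for attackers who cannot choose their queries, and (iii) an exact threshold for tasks with long-range dependence, to which Theorem 4.1 already applies.

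## Appendix A: Proof of Theorem 4.1

We use the Azuma–Hoeffding inequality in the following form. If $n$ martingale differences each lie, conditionally on the past, in an interval of length $B$, then their sum exceeds $s>0$ with probability at most $\exp(-2s^2/(nB^2))$. The same bound holds for the lower tail.

Step 4 of Algorithm 1 is well defined. The constraints of (1) make the residual nonnegative, and if $\sum_ra_r=1$ then a copy is certain.

**Part 1.** Let $\omega$ consist of $x$, the cards, and independent forging coins for each position. It is independent of $k$. Given $\omega$ and any prefix of length $t-1$, we can determine whether the algorithm would copy at $t$, and which token it would draw otherwise. Neither depends on $y$. Define $p^\omega$ at this prefix to be $r_t$ in the first case, and the point mass at that token in the second.

The spacing of the probes ensures that $y_t=\Gamma_t(k,\kappa_t,r_t)$ for each $t\in T$. Suppose that $z$ and $\mathrm{Gen}(k,p^\omega)$ agree before position $t$. If the algorithm copies at $t$, the current window is $\kappa_t$, so both texts continue with $\Gamma_t(k,\kappa_t,r_t)$. Otherwise the decoder receives a point mass and must output the algorithm's token. Induction gives $z=\mathrm{Gen}(k,p^\omega)$.

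**Part 2.** Given the cards, the query model is a product distribution. By distortion-freeness, the answers $y_t$ for $t\in T$ are conditionally independent with laws $r_t$. Hence the triples $(\kappa_t,r_t,y_t)$ are independent across $t$.

The prefix $z_{<t}$ depends only on $x$, earlier triples and earlier coins. At a probe, the conditional law of $z_t$ given these is therefore

$$\sum_rw_t(\kappa,r)\,\frac{a_r}{w_t(\kappa,r)}\,r+\Big(\mu-\sum_ra_rr\Big)=\mu .$$

At other positions it is $\mu$ by construction. So $z\sim q(\cdot\mid x)$.

**Part 3.** For $t\in T$, let $G_t=\Phi(r_t)$ if the algorithm copies at $t$, and $G_t=0$ otherwise. The total entropy of $p^\omega$ along $z$ is $G=\sum_tG_t$. By Part 1 and completeness,

$$\Pr[z\text{ is rejected and }G\ge\eta m]\le\delta .$$

Condition on $k$, $x$, and the cards and coins before $t$. These determine $z_{<t}$ and are independent of the card and coins at $t$. So $G_t\in[0,\Phi_{\max}]$ has conditional mean $\sum_ra_r\Phi(r)=\nu_{w_t}(\kappa,\mu)$. Azuma–Hoeffding gives

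$$\Pr[G<m\nu(x,z)-\varepsilon m]\le e^{-2\varepsilon^2m/\Phi_{\max}^2}.$$

A union bound finishes the proof. ∎

## Appendix B: The Optimal Attack

### B.1 Proof of Theorem 4.2(a)

Take an optimal $(w,A,\theta)$. Write a table as $K=(K',K'')$, where $K'$ contains the entries with $t\le\ell$. Let $\rho'$ be the law of $K'$ under $\rho$.

For a block model $L$, define $L[K']$ as follows. At each step $t\le\ell$, it uses the point mass at $K'(t,y_{<t},L(y_{<t}))$. After that it follows $L$. If $K'\sim\rho'$, then a sample from $L[K']$ has law $P_L$.

*The attack.* Draw independent $L_i\sim w$ and $K_i'\sim\rho'$ for $i\le n$. Query the concatenation of the models $L_i[K_i']$, and receive blocks $y_1,\dots,y_n$. On prompt $(x_1,\dots,x_n)$, output independent blocks $z_i\sim A(\cdot\mid L_i,y_i,x_i)$.

*Faithfulness.* By distortion-freeness, and after averaging over the $K_i'$, the pairs $(L_i,y_i)$ are independent with law $w(L)P_L(y)$. Faithfulness now follows from (F).

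*Acceptance.* The session key $k$ defines the entries

$$K_i''(t,\kappa,r)=\Gamma_{(i-1)b+t}(k,\kappa,r),\qquad \ell<t\le b.$$

Windows at these steps lie inside the block, and at earlier steps the decoder receives point masses. Therefore $y_i=\mathrm{out}((K_i',K_i''),L_i)$.

Condition on $k$. The blocks $z_i$ are then independent. By (S), which holds for every table, $z_i$ has the law of $\mathrm{out}((K',K_i''),L)$ with $K'\sim\rho'$ and $L\sim\theta$ independent. Hence $(k,z)$ has the same law as $(k,\mathrm{Gen}(k,p))$, where $p$ concatenates $n$ independent models $L[K']$ drawn in this way, independently of $k$.

By distortion-freeness, the entropies of $p$ along the blocks of $\mathrm{Gen}(k,p)$ are i.i.d. They lie in $[0,b\Phi_{\max}]$, and their mean is at least $bR-\ell\Phi_{\max}>b\eta$. Their sum is at least $\eta m$ except with probability $e^{-cm}$. Completeness gives the claim. ∎

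### B.2 Proof of Corollary 4.3

**Lemma B.1.** *A $\beta$-rich menu exists for every $\beta>0$. For $\Phi_2$, the menu $\mathcal M_2$ is $0$-rich.*

*Proof.* The empirical distribution $\hat\mu$ of $j$ samples from $\mu$ has mean $\mu$ and satisfies $\mathbb E\|\hat\mu-\mu\|_2^2\le1/j$. Since $\Phi$ is uniformly continuous, the finite set of all such empirical distributions is $\beta$-rich for large $j$.

For $\Phi_2$, divide a circle of circumference $1$ into arcs of lengths $\mu(v)$. Choose a uniform point and its antipode, and let $r$ be the average of the point masses at their two tokens. Then $\mathbb Er=\mu$. Both points lie in the arc of $v$ with probability $\max\{0,2\mu(v)-1\}$. So $r$ is an even pair with probability $\Phi_2(\mu)$. ∎

Suppose a term of the supremum in Corollary 4.3 exceeded a term of the infimum. Choose $\eta$ strictly between them, and let $m$ be a large common multiple of the two block lengths. The attack from (a) would then defeat the scheme from (b), which is a contradiction. So the supremum is at most the infimum.

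For the same $\mathcal M$ and $b$, the two terms differ by $\beta+\ell\Phi_{\max}/b$. By Lemma B.1 this can be made arbitrarily small, so the supremum and infimum are equal. Taking $\mathcal M=\mathcal M_2$ and $\beta=0$ gives

$$R(\mathcal M_2,b)-\ell/b\le R_*\le R(\mathcal M_2,b)$$

for $\Phi_2$, which proves the remaining statements. ∎

## Appendix C: The Optimal Watermark

We prove Theorem 4.2(b). The sets of tables, block models, blocks and block prompts are finite and do not depend on $m$. In particular, $g$ is bounded. The constant $c>0$ may decrease from line to line.

### C.1 Two lemmas

**Lemma C.1.** *For every fixed block $z$, $\mathbb E_{K\sim\rho}\,g(K,z)=0$. For every block model $L$, $\langle g,J_L\rangle=\mathrm{Ent}(L)$.*

*Proof.* The first claim holds term by term. For the second, let $y=\mathrm{out}(K,L)$ and condition on $y_{<t}$. The entries at step $t$ are still independent with their original laws.

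If $r\ne L(y_{<t})$, the entry for $r$ is independent of $y_t$, so its term has mean zero. If $r=L(y_{<t})$, the indicator equals $1$ and $\mathbb E\,r(y_t)=\|r\|_2^2$, so its term has mean $\Phi(r)$. Sum over $t$. ∎

Let $E$ be a distribution on tuples $(L,y,x,z)$ with $P_L(y)>0$. We denote its marginals by $E(L)$, $E(L,y,x)$ and $E(x,z)$. Define

$$J^E(K,z)=\sum_{L,y,x}E(L,y,x,z)\;\rho\big(K\mid\mathrm{out}(K,L)=y\big).$$

**Lemma C.2.** *There is $\varepsilon>0$, with $\varepsilon\|g\|_\infty\le b\sigma$, such that $\langle g,J^E\rangle<b(R+\sigma)$ whenever the following hold:*

1. *$\|E(L,y,x)-E(L)P_L(y)D(x)\|_1\le\varepsilon$;*
2. *$\|E(x,z)-D(x)q(z\mid x)\|_1\le\varepsilon$;*
3. *$J^E$ is within $\ell_1$ distance $2\varepsilon$ of $\mathcal J$.*

*Proof.* Suppose not. By compactness, some $E$ satisfies all three conditions with $\varepsilon=0$ and has $\langle g,J^E\rangle\ge b(R+\sigma)$.

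Set $w(L)=E(L)$ and $A(z\mid L,y,x)=E(z\mid L,y,x)$, with arbitrary values on null events. Write $J^E=\sum_L\theta(L)J_L$. Conditions 1 and 2 give (F). Condition 1 also gives

$$J^E(K,z)=\rho(K)\sum_{x,L}D(x)\,w(L)\,A\big(z\mid L,\mathrm{out}(K,L),x\big).$$

Every table has $\rho(K)>0$, so dividing by $\rho(K)$ gives (S). By Lemma C.1, $\langle g,J^E\rangle=\sum_L\theta(L)\mathrm{Ent}(L)\le bR$, a contradiction. ∎

### C.2 Distortion-freeness, completeness and false positives

Algorithm 2 has window $\ell$. Each step reads a fresh entry with law $r$, and $r$ has mean equal to the next-token distribution. So the scheme is distortion-free, even conditionally on the seed and on which tables are used.

Fix the earlier blocks and the coins that select $r$ in block $i$. The choice of $r$ is then a function of the prefix within the block, so it is a block model $L_i$. This model is independent of all tables with index $i$. The output block is $y_i=\mathrm{out}(K,L_i)$, where $K$ is the table in use.

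Let $h_i$ be the entropy of the provider's model along block $i$. Conditionally on the seed and all earlier blocks, richness gives $\mathbb E\,\mathrm{Ent}(L_i)\ge\mathbb Eh_i-\beta b$.

Consider one of the table sequences $(T_i)_{i\le n}$ below, and let $f$ be the probability that block $i$ uses $T_i$:

| $T_i$ | $K_i^s$ | $H_i^{j,s_j}$ | $H_i^{j,1-s_j}$ |
|---|---|---|---|
| $f$ | $1-\gamma$ | $\gamma/\lambda$ | $0$ |

An unused table is independent of $y_i$. By Lemma C.1, the bounded variables $g(T_i,y_i)-f(h_i-\beta b)$ have nonnegative conditional means, and these means are zero when $f=0$. So for any $\Delta>0$, outside an event of probability $e^{-c\Delta^2/m}$,

$$\sum_ih_i\ge\eta m\quad\Longrightarrow\quad\sum_ig(T_i,y_i)\ge f(\eta-\beta)m-\Delta .$$

When $f=0$, we also have $\sum_ig(T_i,y_i)\le\Delta$ outside an event of the same probability.

Apply this to the pilots with $\Delta=\gamma(\eta-\beta)m/(3\lambda)$. The probability that the entropy is at least $\eta m$ and $\hat s\ne s$ is at most $2\lambda e^{-cm/\lambda^2}$.

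Apply it to the main tables with $\Delta=\sigma m$. Since

$$(1-\gamma)(\eta-\beta)-\sigma\ge\eta-\beta-2\sigma=R+2\sigma,$$

the score test passes for the true seed whenever the entropy is at least $\eta m$, outside an event of probability $e^{-cm}$.

For the distance test, the conditional law of $(K_i^s,y_i)$ given the past lies in $\mathcal J$. In a main block it is a mixture of the $J_{L_i}$. In a pilot block $y_i$ is independent of $K_i^s$, which gives a mixture of $J_L$ over deterministic $L$. The set $\mathcal J$ is convex, so coordinatewise Azuma–Hoeffding shows that the test fails for the true seed with probability at most $e^{-cm}$. This proves $(\eta,e^{-cm^{1/3}})$-completeness.

A fixed text is accepted only if $\sum_ig(K_i^s,z_i)\ge2\sigma m$ for some $s$. By Lemma C.1 and a union bound over seeds, this has probability at most $2^\lambda e^{-cm}$. Since $\lambda=o(m)$, the claimed false-positive bound follows.

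### C.3 Security

Let $\mathrm{Typ}$ be the event that the empirical distribution of the pairs $(x_i,z_i)$ is within $\ell_1$ distance $\varepsilon$ of $D(x)q(z\mid x)$. We show that every attacker, faithful or not, satisfies

$$\Pr[z\text{ is accepted and }\mathrm{Typ}]\le N^22^{-\lambda}+e^{-cm}.\tag{4}$$

Draw the $N$ seeds without replacement. This changes the experiment by at most $N^22^{-\lambda}$ in total variation. Fix the seeds. Reveal to the attacker the seeds, all pilot tables, and the provider's coins for choosing tables and menu items. Assume for now that it makes no detector queries.

Fix any $s\in\{0,1\}^\lambda$. Each table $K_i^s$ is used at most once. If it is used, let $(L_i,y_i)$ be the block model and output of that use. Otherwise let $L_i$ be a fixed model that uses only point masses, and let $y_i$ be its output. Let $E^s$ be the empirical distribution of $(L_i,y_i,x_i,z_i)$, and let $\hat J^s$ be that of $(K_i^s,z_i)$. We need two concentration statements.

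*First, $E^s$ satisfies condition 1 of Lemma C.2 except with probability $e^{-cm}$.* The model $L_i$ is determined before $K_i^s$ is read, and the prompt is independent of the whole query phase. Reveal $x_i$ together with $y_i$. Given $L_i$ and everything revealed earlier, $(y_i,x_i)$ has law $P_{L_i}\times D$. So for each $(L,y,x)$, the variables

$$\mathbf 1[L_i=L]\,\big(\mathbf 1[y_i=y,\ x_i=x]-P_L(y)D(x)\big)$$

are bounded martingale differences. Apply Azuma–Hoeffding to each of the finitely many coordinates.

*Second, $\|\hat J^s-J^{E^s}\|_1\le\varepsilon$ except with probability $e^{-cm}$.* Condition on the attacker's entire view, including the prompt and its own coins. This fixes $z$ and $E^s$. As a function of the tables $K_1^s,\dots,K_n^s$, the likelihood of this view is proportional to

$$\prod_i\mathbf 1[\mathrm{out}(K_i^s,L_i)=y_i].$$

So these tables are conditionally independent, with laws $\rho(\cdot\mid\mathrm{out}(K,L_i)=y_i)$. Thus $\hat J^s$ is an average of $n$ independent terms and has conditional mean $J^{E^s}$. Apply Hoeffding's inequality coordinatewise.

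By a union bound, both statements hold for all $2^\lambda$ seeds, except with probability $e^{-cm}$. Suppose that they hold, that $\mathrm{Typ}$ occurs, and that $z$ is accepted with decoded seed $s$. Then $E^s$ satisfies all three conditions of Lemma C.2. But the score test gives

$$\langle g,J^{E^s}\rangle\ge b(R+2\sigma)-\varepsilon\|g\|_\infty\ge b(R+\sigma),$$

which contradicts that lemma. So, with distinct seeds, acceptance and $\mathrm{Typ}$ occur together with probability at most $e^{-cm}$.

Now allow $d$ detector queries. An attacker that guesses their answers uniformly reproduces each run of the original attacker with probability $2^{-d}$. The bound with distinct seeds therefore grows by a factor of at most $2^d$. This is absorbed when $d$ is at most a small enough constant times $m$, which proves (4).

For a faithful attacker, Hoeffding's inequality gives $\Pr[\neg\mathrm{Typ}]\le e^{-cm}$. For an attacker within KL divergence $o(m)$, use the standard inequality

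$$P(B)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{\ln(1/Q(B))}$$

with $B=\neg\mathrm{Typ}$ and $Q$ the task's joint law. It gives $\Pr[\neg\mathrm{Typ}]=o(1)$. Adding these bounds to (4) completes the proof. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Proposition 5.1

Each term of the statistic lies in $[-\frac14,\frac14]$. For a fixed text, permutation and shift, the terms are independent with mean zero. So each shift reaches $\tau$ with probability at most $e^{-8\tau^2/m}=\alpha/\Lambda$. This proves the false-positive bound.

Now consider a model that uses only point masses and even pairs. Condition on the permutation and the true shift. A step with a point mass contributes conditional mean zero. At an even pair $\{v,v'\}$, ITS outputs the earlier token exactly when the key is at most $\frac12$. This step contributes conditional mean $|h(v)-h(v')|/8$.

The law of the text does not depend on the permutation. Hence the sequence of pairs encountered is independent of the permutation. For a fixed pair, each rank difference has probability at most $2/|\mathcal V|$, so

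$$\Pr\big[\,|h(v)-h(v')|<\zeta\,\big]\le2\zeta .$$

By Markov's inequality, with probability at least $1-4\zeta$, at least half of the pairs encountered have gap at least $\zeta$. If there are at least $\eta m$ pairs, the conditional means then sum to at least $\zeta\eta m/16$. The assumption on $m$ makes this at least $2\tau$.

The statistic falls more than $\tau$ below the sum of its conditional means with probability at most $e^{-8\tau^2/m}\le\alpha$. So the scheme is $(\eta,4\zeta+\alpha)$-complete on these models, and Theorem 4.1 applies. ∎

### D.2 Proof of Proposition 5.2

We first record a consequence of the main theorems. Suppose the packing rate of Algorithm 1 converges in probability to $\bar\nu$ under the task's law. Then $R_*\ge\bar\nu$. Otherwise, for $\eta$ between $R_*$ and $\bar\nu$, Theorem 4.1 would contradict Theorem 4.2(b).

Since the task is not deterministic, there are a position and two tokens $v,v'$ such that, with positive probability, both tokens are possible at that position. Group pieces into blocks so that this position occurs more than $\ell$ steps into a block. Choose a window $\kappa$ that occurs there, together with this event, with positive probability.

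Place one probe at this position in each block. Use the single card $(\kappa,r)$, where $r$ is the even pair on $v,v'$. When the window is $\kappa$, the value of (1) is $2\Phi(r)\min\{\mu(v),\mu(v')\}$. The contributions of the blocks are therefore i.i.d. with positive mean. The law of large numbers gives $R_*>0$. ∎

### D.3 Proof of Proposition 5.3

Place a probe at each free token. The observation in D.2 gives $R_*\ge\frac1b\mathbb E\,\nu_w(\kappa(x),\mu_x)$ for every $w$.

For the converse, fix a menu $\mathcal M$ and a feasible $(w,A,\theta)$ for block length $b$. By (F), the output of $A$ begins with $x$. So for every table, the first $b-1$ tokens have law $D$ on both sides of (S).

We claim that models in the support of $\theta$ use only point masses before step $b$. Otherwise, take the first step $t<b$ at which one of them reaches a distribution $r$ that is not a point mass, say after the prefix $\mathbf u$. Prefixes of length $t-1$ do not depend on the table. Changing the single entry for step $t$, the window of $\mathbf u$ and $r$ from $v$ to another token strictly lowers the probability of the prefix $\mathbf uv$. This is impossible, because that probability is determined by $D$.

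So $\theta$ induces a distribution $\theta(x,r)$ on the first $b-1$ tokens and the final menu item. Averaging (S) over $K\sim\rho$ and using (F) gives

$$\sum_r\theta(x,r)\,r=D(x)\,\mu_x.\tag{5}$$

Let $\bar w$ be the law of the card $(\kappa_b(y),L(y_{<b}))$ for $L\sim w$ and $y\sim P_L$. Fix $x$, a menu item $r$ that is not a point mass, and $v\in\operatorname{supp}r$. Compare two tables that differ only at the entry $(b,\kappa(x),r)$, where the first has $v$ and the second does not.

At $z=xv$, the right side of (S) differs by $\theta(x,r)$. The left side differs by at most $D(x)$ times the probability that the query reads this entry. Averaging over the other entries under $\rho$ gives

$$\theta(x,r)\le D(x)\,\bar w(\kappa(x),r).\tag{6}$$

Set $a_r=\theta(x,r)/D(x)$, except that $a_r=0$ for point masses. By (5) and (6), this is feasible in (1). Hence

$$\sum_L\theta(L)\,\mathrm{Ent}(L)\le\mathbb E\,\nu_{\bar w}(\kappa(x),\mu_x).$$

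Finally, $R_*\le R(\mathcal M,b)+\beta$ for every $\beta$-rich menu. Let $\beta\to0$, or take $\mathcal M_2$ when $\Phi=\Phi_2$. ∎

**Proof of (3).** A card with an even pair can be used only if its window matches and both of its tokens lie in the named set. This has probability at most $M^{-\ell}d(d-1)/(u(u-1))$, which gives the upper bound.

For the lower bound, fix one possible window and let $w$ be uniform over all pairs from the pool. When the window matches, take $a_r=2/(u(u-1))$ for each pair inside the named set. Every token of that set then carries load $(d-1)/(u(u-1))\le1/d$. So $a$ is feasible, and its value is $d(d-1)/(u(u-1))$. ∎
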